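# On the Hardness of Scheduling Independent, Symmetric and Time-Sensitive Tasks with Queues of Capacity Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controller that shares $K$ servers among $M$ statistically identical nodes, whose tasks arrive and expire at random, and that sees a queue only when serving it. For queues of capacity one, integer $M/K$ and suitably ordered transition probabilities, Iannello, Simeone and Spagnolini proved that a round-robin policy maximizes the throughput. They left larger capacities open.

This paper shows that tractability already ends at capacity two. Fix any rational transition law and discount factor that satisfy explicit monotonicity, slow-mixing and non-degeneracy conditions. With only $K$ and the initial beliefs as input, computing the optimal discounted throughput, or just an optimal first decision, is PSPACE-hard. For a finite horizon given in unary, the corresponding decision problems are PSPACE-complete. The conditions hold for the transition probabilities and discount factor in the numerical example of those authors. The hardness concerns exact optimality and uses a growing number of servers. Under the same conditions, and with no complexity assumption, it is also shown that no index policy is optimal in general, even with one server.

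## I. Introduction and System Model

Restless multi-armed bandit (RMAB) problems model many resource allocation tasks, and few of them can be solved exactly. One that can is the scheduling problem of Iannello, Simeone and Spagnolini [1]. In each slot, a centralized controller (CC) gives $K$ servers to $K$ of $M$ nodes. Each node has a queue of capacity $C$ in which tasks arrive and expire at random. A scheduled node reports its queue length and completes one task if it has any. The other queues are not observed.

For $C=1$, under conditions recalled below, it is optimal to sort the nodes once and then serve them cyclically. For $C>1$, [1, Sec. V] compares the myopic policy numerically with an upper bound and leaves the optimal policy open. Here we study the first open case, $C=2$.

### A. Markov Formulation

Let $Q_i(t)\in\{0,1,2\}$ be the queue length of node $U_i$ at the start of slot $t$. Given the decisions, the queues evolve independently. The transition matrices of an unscheduled and a scheduled node are, respectively,

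$$
\mathbf P=\begin{bmatrix}1-\lambda_0&\lambda_0&0\\ \mu_1&1-\mu_1-\lambda_1&\lambda_1\\0&\mu_2&1-\mu_2\end{bmatrix},\qquad
\mathbf A=\begin{bmatrix}1-a_0&a_0&0\\1-a_1&a_1&0\\0&1-a&a\end{bmatrix},
\tag{1}
$$

with $\lambda_0,\lambda_1,\mu_1,\mu_2>0$. All entries are rational, and so is the discount factor $\beta\in(0,1)$. Let $\boldsymbol\rho=[\rho_0,\rho_1,\rho_2]$ be the stationary distribution of $\mathbf P$, and let $1>\delta_1>\delta_2$ be its eigenvalues. Define

$$
H=\frac{\rho_0}{1+\beta(\rho_2-a)},\qquad \theta=1-(1-a\beta)H .
\tag{2}
$$

### B. Related Work and Contributions

Throughout the paper we assume that

$$\lambda_1,\ a_0,\ a_1\le\lambda_0,\tag{3a}$$

$$\delta_2>0\quad\text{and}\quad a\le\rho_2<\delta_1,\tag{3b}$$

$$\lambda_0(1/\beta+1-a)\ne\mu_2\theta.\tag{3c}$$

Condition (3a) says that neither backlog nor service makes an arrival more likely. Condition (3b) says that an unscheduled queue forgets its state slowly, and that a full queue, once served, is no more likely to be full than a stationary one. Condition (3c) excludes at most one value of $\beta$, because its left side decreases in $\beta$ and its right side increases. It excludes none if $\lambda_0\ge\mu_2$.

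At $C=2$, the numerical example of [1] has $\lambda_0=0.15$, $\lambda_1=\mu_2=0.1$, $\mu_1=a_0=a_1=a=0.05$ and $\beta=0.95$. Then $\boldsymbol\rho=[1,3,3]/7$ and $\delta_{1,2}=0.8\pm\sqrt{0.005}$, so (3) holds.

**Main Contributions:** For *every fixed* $(\mathbf P,\mathbf A,\beta)$ satisfying (3), we prove two results.

1. No index policy is optimal for all initial beliefs and numbers of nodes, even for $K=1$ (Proposition 3).
2. When $K$ and the initial beliefs are the input, exact optimal scheduling is PSPACE-hard, and it is PSPACE-complete for a finite horizon given in unary (Theorem 9). This holds even if $M/K$ is an integer and all initial beliefs are arbitrarily close to $\boldsymbol\rho$.

The second result is the main one. It depends on both the second queue position and the partial observability. Capacity one is covered by [1]. With observed queues, the numbers of nodes in the three states would be a sufficient statistic, and dynamic programming would take polynomial time.

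**Related Work:** In [1] the myopic policy is shown to be a round robin, and to be optimal, when $C=1$, $M/K$ is an integer and $a_1\le a_0\le\lambda_0\le1-\mu_1$. In a special case it is also identified with the Whittle index policy [2]. Myopic optimality is known for other classes of identical arms, including two-state channels [3] and certain multi-state channels [4]. It also holds for certain batteries of arbitrary capacity that are emptied by one service [5]. See [6] for a survey.

On the negative side, Papadimitriou and Tsitsiklis proved PSPACE-hardness for partially observable decision processes [7] and for general RMABs [8]. Guha, Munagala and Shi proved NP-hardness for monotone bandits [9]. These reductions build the dynamics from the instance being encoded. We know of no earlier hardness result in which all arms are copies of one fixed chain. Ortner *et al.* [10] rule out index policies by an example with different arms. Proposition 3 is a counterpart for identical queues.

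Several ingredients of our proof are known. Chance plays the universal quantifier, as in [7]. Quantified subset sum has been used for other control problems in [11], [12]. Pricing the servers is Whittle's idea [2], and one price per slot is used in [13]. Linear costs are balanced against a nonlinear function of a batch's success probabilities in the NP-hardness proofs of [14]. The work here is to produce time windows, memory and a final test from the initial beliefs alone, while every queue keeps fluctuating.

*Notation:* Beliefs are row vectors indexed by $0,1,2$, and $\mathbf A_q$ is row $q$ of $\mathbf A$. We set $\alpha_1=\beta\delta_1$, $\alpha_2=\beta\delta_2$ and $\zeta=\delta_2/\delta_1\in(0,1)$. Constants, including those in asymptotic notation, depend only on $(\mathbf P,\mathbf A,\beta)$.

## II. Problem Formulation

### A. Problem Definition

Slots are numbered from $0$. The initial queue lengths are independent, with distributions $\boldsymbol\omega_1,\dots,\boldsymbol\omega_M$. A policy $\pi$ chooses a set $\mathcal U(t)$ of exactly $K$ nodes as a function of the past reports. Deterministic policies suffice. The throughput over a horizon $T\le\infty$ is

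$$
V^\pi=\mathrm E^\pi\Big[\sum_{0\le t<T}\beta^t\sum_{U_i\in\mathcal U(t)}1(Q_i(t)>0)\Big].
\tag{4}
$$

An instance consists of $K$, the rational initial beliefs written in binary and, if it is finite, $T$ written in unary. The *value problem* asks whether $\max_\pi V^\pi$ is at least a given rational number. The *action problem* asks whether some optimal policy has $U_1\in\mathcal U(0)$. We take $T=\infty$ until Theorem 9.

Let $\mathcal H(t)$ be the history up to and including the decision in slot $t$. Let $N_t$ be the number of nodes that report two tasks in slot $t$, with $N_{-1}=0$.

### B. Evolution of the Beliefs

Given the history, the queue lengths are independent. A node that has never been scheduled is called *fresh*, and its belief in slot $t$ is $\boldsymbol\omega_i\mathbf P^t$. A node that reported $q$ and was then left alone for $k$ slots has belief $\mathbf A_q\mathbf P^k$. Define

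$$\mathbf h=[-\theta,\ 1-\theta,\ 1-\theta+\beta H]^{\mathsf T}.$$

Entry $q$ is the net reward from serving a node in state $q$ until it reports fewer than two tasks, when each service costs $\theta$. By (2), $\boldsymbol\rho\mathbf h=0$ and $\mathbf A_2\mathbf h=H$.

**Lemma 1.** *Under (3), the following hold.*

*a) There is $c_1>0$ such that $\mathbf A_q\mathbf P^k\mathbf h\le-c_1\delta_1^k$ for $q\in\{0,1\}$ and all $k\ge0$.*

*b) $\mathbf A_2\mathbf P^k\mathbf h\le H$ for all $k\ge0$.*

*c) Beliefs have affine coordinates $\boldsymbol\omega=\langle x,y\rangle$, with $\boldsymbol\rho=\langle0,0\rangle$, in which*

$$
\beta^t\boldsymbol\omega\mathbf P^t\mathbf h=x\alpha_1^t+y\alpha_2^t,\qquad
v_t(\boldsymbol\omega):=(\boldsymbol\omega\mathbf P^t)_2=\rho_2+c_xx\delta_1^t+c_yy\delta_2^t,
\tag{5}
$$

*for constants $c_x>0$ and $c_y$.*

*Proof:* See Appendix A. ∎

From now on, sums and multiples of beliefs are taken in these coordinates. Every point with small enough coordinates is a valid belief.

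### C. Decomposition of the Throughput

A policy commits a *fault* in slot $t$ whenever it omits a node that reported two tasks in slot $t-1$, or schedules a node whose last report was zero or one. Let $\tau_i\le\infty$ be the first slot in which $U_i$ is scheduled. Given real numbers $r_0,r_1,\dots$, define the *gain* of an initial belief $\boldsymbol\omega=\langle x,y\rangle$ by

$$
G_t(\boldsymbol\omega)=x\alpha_1^t+y\alpha_2^t-r_t-(v_t(\boldsymbol\omega)-a)\,r_{t+1},\qquad G_\infty=0.
\tag{6}
$$

The numbers $r_t$ adjust the price of a server in each slot. They belong to the analysis only and are not part of an instance.

**Lemma 2.** *There is $c>0$ such that, if $|r_t|\le c\alpha_1^t$ for all $t$, then every policy satisfies*

$$
V^\pi=V_0+\mathrm E^\pi\Big[\sum_iG_{\tau_i}(\boldsymbol\omega_i)-\Pi\Big],\qquad V_0=K\sum_{t\ge0}(\beta^t\theta+r_t-ar_{t+1}).
\tag{7}
$$

*Here $\Pi$ is a sum of penalties, one per fault, and the penalty for a fault in slot $t$ is at least $c\alpha_1^t$. The gains and penalties of the slots from $t$ onward have total absolute value $O(K\beta^t)$.*

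*Proof:* For a current belief $\boldsymbol\nu$, put $S_t(\boldsymbol\nu)=\beta^t\boldsymbol\nu\mathbf h-r_t-(\nu_2-a)r_{t+1}$. Then $S_t(\mathbf A_2)=\beta^tH-r_t$, and substitution gives

$$\beta^t(1-\nu_0)=(\beta^t\theta+r_t-ar_{t+1})+S_t(\boldsymbol\nu)-\nu_2S_{t+1}(\mathbf A_2).$$

Sum this identity over all services and take expectations. It follows that $V^\pi-V_0$ is the expectation of an absolutely convergent sum. That sum has a term $S_t(\boldsymbol\nu)$ for each service in slot $t$, and a term $-S_t(\mathbf A_2)$ for each report of two tasks in slot $t-1$. Take $c=\frac14\min\{c_1,(1-\beta)H\}$ and group the terms as follows.

- The first service of $U_i$ contributes $G_{\tau_i}(\boldsymbol\omega_i)$.
- A service in slot $t$ that follows a report $q\le1$ contributes $S_t(\mathbf A_q\mathbf P^k)$ for some $k<t$. By Lemma 1-a), this is at most $-(c_1-2c)\alpha_1^t$.
- A report of two tasks in slot $t-1$ is paired with the next service of that node, in slot $t+k$, if there is one. The total is zero if $k=0$. Otherwise, by Lemma 1-b), it is at most $-(1-\beta)H\beta^t+3c\alpha_1^t$.

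This proves (7). Each slot $t$ has at most $K$ gains and $2K$ penalties, each of size $O(\beta^t)$, which gives the last claim. ∎

## III. Suboptimality of Index Policies

An *index policy* ranks the nodes by a function of their individual beliefs and breaks ties by a fixed order of the labels. The function may depend on $M$ and need not be computable. The myopic policy is an index policy, and so is Whittle's policy whenever it is defined.

**Proposition 3.** *Under (3), with $K=1$, $T=\infty$ and any sufficiently large $M$, no index policy is optimal for all initial beliefs.*

*Proof:* Let $Z\ge1$ be the number of consecutive slots that a fault-free policy spends on a node with belief $\boldsymbol\rho$. Put $\hat\alpha_m=\mathrm E[\alpha_m^Z]$, so that $\hat\alpha_2<\hat\alpha_1<1$. Fix $y$ with $(1-\hat\alpha_1)/(1-\hat\alpha_2)<y<1$. Let $\boldsymbol\omega=\langle\epsilon,0\rangle$ and $\boldsymbol\omega'=\langle0,\epsilon y\rangle$ for a small $\epsilon>0$.

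Apply Lemma 2 with $r_t\equiv0$. The gains of $\boldsymbol\omega$, $\boldsymbol\omega'$ and $\boldsymbol\rho$ are $\epsilon\alpha_1^t$, $\epsilon y\alpha_2^t$ and $0$. If $\epsilon<c(1-\alpha_1)$, the first fault costs more than all gains from that slot onward. Upper bounds therefore need only count the gains before it. Until then, the time needed by each fresh node has a conditional law within total variation $O(\epsilon)$ of the law of $Z$. The following values of $V^\pi-V_0$ thus hold up to $O(\epsilon^2+\beta^M)$.

*Instance I* has beliefs $\boldsymbol\omega',\boldsymbol\omega,\boldsymbol\rho,\dots,\boldsymbol\rho$. Serving the nodes in this order yields $\epsilon(y+\hat\alpha_1)$. A policy that does not start with $\boldsymbol\omega'$ yields at most $\epsilon(1+y\hat\alpha_2)$, which is smaller.

*Instance II* has beliefs $\boldsymbol\omega',\boldsymbol\omega,\dots,\boldsymbol\omega$. Ignoring $\boldsymbol\omega'$ yields $\epsilon/(1-\hat\alpha_1)$. Starting with $\boldsymbol\omega'$ yields at most $\epsilon(y+\hat\alpha_1/(1-\hat\alpha_1))$, which is smaller.

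Take $\epsilon$ small and then $M$ large, and give $\boldsymbol\omega'$ the label that wins ties. An index that ranks $\boldsymbol\omega'$ strictly below $\boldsymbol\omega$ fails on Instance I. Every other index fails on Instance II. ∎

## IV. Hardness of Optimal Scheduling

### A. Quantified Subset Sum

We encode statements of the form

$$
\exists z_0\ \mathsf Q_1z_1\cdots\mathsf Q_{n-1}z_{n-1}:\quad\sum_{j<n}s_jz_j=s,
\tag{8}
$$

where $z_j\in\{0,1\}$, $\mathsf Q_j\in\{\exists,\forall\}$, and $s_j,s$ are integers. A bit $\xi$ is *winning* if (8) is true with $z_0$ fixed to $\xi$. Deciding the truth of a quantified Boolean formula is PSPACE-complete [15]. We use the standard encoding of that problem in the following form.

**Lemma 4.** *From a quantified Boolean formula $\Psi$ one can construct in polynomial time: i) a statement (8) that has a winning bit if and only if $\Psi$ is true; ii) a statement (8) whose unique winning bit is the truth value of $\Psi$.*

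*Proof:* Start from $z_0\wedge\Psi$ for i), and from $(z_0\wedge\Psi)\vee(\neg z_0\wedge\neg\Psi)$ for ii). Put the formula in prenex 3-CNF form, using additional innermost existential variables. A clause holds exactly when its three literals and two new innermost existential bits can sum to $3$. Multiply the $k$th such equation by $10^k$ and add. The two sides of each equation differ by at most $3$, so the combined equation holds exactly when all of them do. ∎

Let $\ell\ge n$ be an integer, larger than a suitable constant, with $|s|+\sum_j|s_j|\le2^\ell$. Set

$$
L=\ell^2,\qquad\Delta=\ell^8,\qquad K=\ell^{12},\qquad\epsilon=\zeta^{3\ell},\qquad\kappa=2^{-\ell^3}.
\tag{9}
$$

Asymptotic statements refer to $\ell\to\infty$ and are uniform over slots, nodes and policies. We write $O^*(X)$ for a quantity whose absolute value is at most $2^{O(\ell^2)}X$.

The construction works as follows. In slot $j<n$ the CC sets $z_j$ by choosing among the nodes of a class $j$. For a universal variable, the parity of the number of free servers dictates the choice. Slot $n$ lets the CC cancel the remaining effect of the random server counts. After a waiting period, all unused nodes of these classes are served together in slot $L$, so that $\mathrm E[N_L\mid\mathcal H(n)]$ records a weighted sum of the choices. Slot $L+1$ then charges $\kappa N_L^2$. After a linear correction, this charge is a squared penalty for missing the target.

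### B. Time Windows

The model has no release times or deadlines, so we first create them through the beliefs. Define

$$
\gamma_t=\frac{\alpha_2^t-\alpha_2^L}{\alpha_1^t-\alpha_1^L}\quad(-1\le t<L),\qquad
\mathbf d_i=\epsilon\langle1,-1/\gamma_i\rangle\quad(-1\le i\le n+1),
$$

$$
\boldsymbol\omega^F=\epsilon\langle-\zeta^{L+1},1\rangle,\qquad
\boldsymbol\omega[j,\chi]=\boldsymbol\omega^F+\sum_{i=-1}^{j-1}\mathbf d_i+\chi\mathbf d_j,\qquad
\boldsymbol\omega^W=\boldsymbol\omega[n+1,1],
$$

where $0\le\chi\le1$. Since $\gamma_i=(1+o(1))\zeta^i$ for $i\le n+2$, all these points have coordinates $O(\zeta^{2\ell})$.

Let $\bar{\boldsymbol\omega}_t=\boldsymbol\omega[t,1/2]$ for $0\le t\le n$, and $\bar{\boldsymbol\omega}_t=\boldsymbol\omega^W$ for $n<t<L$. Set $r_t=0$ for $t>L$, and determine $r_L,r_{L-1},\dots,r_0$ successively from

$$
G_L(\boldsymbol\omega^F)=0,\qquad G_t(\bar{\boldsymbol\omega}_t)=G_L(\bar{\boldsymbol\omega}_t)\quad(t<L).
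\tag{10}
$$

Then $r_L=\epsilon(1-\zeta)\alpha_2^L$ and $|r_t|\le|r_{t+1}|+O(\zeta^{2\ell}\alpha_1^t)$. Hence

$$r_t=O(\zeta^{2\ell}\alpha_1^t),\tag{11}$$

and Lemma 2 applies. For $j\le n$ it also follows that

$$
\partial_x(G_j-G_L)=\alpha_1^j-\alpha_1^L-c_x\delta_1^jr_{j+1}=(1+o(1))\alpha_1^j.
\tag{12}
$$

**Lemma 5.** *There is a number $\eta$ with $2^{-O(\ell^2)}\le\eta\le c\alpha_1^{L+1}$, and for each $0\le j\le n$ there is an affine map*

$$\boldsymbol\omega^{(j)}(\chi)=\boldsymbol\omega[j,\chi]+\langle o(\epsilon),0\rangle,\qquad\chi\in[1/4,3/4],$$

*with the following properties, where $t$ ranges over $0,1,\dots,\infty$.*

*a) At $\boldsymbol\omega^{(j)}(\chi)$: $G_j=G_L$, and $G_t\le G_L-\eta$ for $t\notin\{j,L\}$.*

*b) At $\boldsymbol\omega^W$: $G_t=G_L$ for $n<t\le L$, and $G_t\le G_L-\eta$ otherwise.*

*c) At $\boldsymbol\omega^F$: $G_t\le-\eta$ for $t<L$, $G_L=0$, and $G_t\le0$ for $t>L$.*

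*d) At $\boldsymbol\rho$: $G_t\le-\eta$ for $t\le L$, and $G_t=0$ for $t>L$.*

*Proof:* See Appendix B. ∎

### C. Construction of the Instance

**Weights.** Put $\Gamma=c_x\epsilon\delta_1^L$ and $\Phi_t=\prod_{k=n+1}^t(a-v_k(\boldsymbol\omega^W))$, with $\Phi_n=1$. Define

$$
J=(a-v_L(\boldsymbol\omega^F))\Phi_{L-1}+\big(v_L(\boldsymbol\omega^W)-v_L(\boldsymbol\omega^F)\big)\sum_{t=n}^{L-2}\Phi_t,
\tag{13}
$$

$$
w_j(\boldsymbol\omega)=v_L(\boldsymbol\omega)-v_L(\boldsymbol\omega^F)-1(j=n)\,J\,(v_n(\boldsymbol\omega)-a).
\tag{14}
$$

Appendix C shows that $w_j(\boldsymbol\omega)$ is the weight with which a node served in slot $j$ lowers $\mathrm E[N_L\mid\mathcal H(n)]$.

By (5), and because $\zeta^{L+2\ell}=o(\epsilon)$,

$$v_L(\boldsymbol\omega^{(j)}(\chi))-v_L(\boldsymbol\omega^F)=(j+1+\chi+o(1))\Gamma,\qquad v_L(\boldsymbol\omega^W)-v_L(\boldsymbol\omega^F)=O(\ell\Gamma).$$

By (3b) we may fix $\varrho\in(\rho_2,\delta_1)$. Each factor $a-v_k$ in (13) has absolute value at most $\varrho$, so

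$$|J|\le\varrho^{L-n}+O(\ell\Gamma)=O(\ell\Gamma).$$

This is the purpose of the waiting period: fluctuations in the number of busy servers fade faster than the information in the beliefs.

Since $v_n(\boldsymbol\omega^{(n)}(\chi))=\rho_2+O(\zeta^{2\ell})$, the last term of (14) varies by only $o(\Gamma)$ with $\chi$. For every $j\le n$, the range of $w_j(\boldsymbol\omega^{(j)}(\chi))$ is therefore an interval of length $(1/2+o(1))\Gamma$, within distance $O(\ell\Gamma)$ of zero.

Set $B=2^{\ell+1}$, $D=B^{n+1}$ and $\sigma=\Gamma/(7D)\ge2^{-O(\ell^2)}$. The range of $w_j/\sigma$ is longer than $3D$. It thus contains $[(m_j-1)D,(m_j+1)D]$ for some integer $m_j=O(\ell)$. For $j<n$, let $e_j=B^{j+1}$ if $z_j$ is universal, and $e_j=0$ otherwise. Define the integers

$$
\begin{aligned}
&w_{j0}=m_jD+e_j,\qquad w_{j1}=w_{j0}+s_j+e_j,\qquad w_{j2}=w_{j0}+2e_j\qquad(j<n),\\
&w_{n0}=m_nD,\qquad w_{n2}=(m_n+1)D.
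\end{aligned}
$$

Each lies in the corresponding interval. A node of *type* $(j,k)$ has the belief $\boldsymbol\omega^{(j)}(\chi)$ at which $w_j=\sigma w_{jk}$. The types $(j,\cdot)$ form *class* $j$.

**Nodes.** Let $f_t=K-N_{t-1}$ be the number of *free* servers in slot $t$. Define $\varphi_0=K$ and $\varphi_{t+1}=(1-a)K-(\rho_2-a)\varphi_t$, so that $(1-\rho_2)K\le\varphi_t\le K$. Let $\bar f_t$ be an even integer nearest to $\varphi_t$, and put $R=\Delta(1+\sum_j|m_j|)=O(\ell^{10})$. The instance has the following nodes.

| Nodes | Number | Initial belief |
|---|---|---|
| type $(j,0)$, for each $j\le n$ | $\bar f_j+\Delta$ | as above |
| type $(j,1)$, for each $j<n$ | $1$ | as above |
| type $(j,2)$, for each $j\le n$ | $2R$ | as above |
| waiting | $\sum_{n<t<L}(\bar f_t+\Delta)$ | $\boldsymbol\omega^W$ |
| filler | $K$ | $\boldsymbol\omega^F$ |
| test node $i$, for each $1\le i\le K$ | $1$ | $\dfrac{\kappa(2i-1)}{(1-\zeta)\alpha_2^{L+1}}\langle-\zeta^{L+2},1\rangle$ |
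| spare | between $K\ell^4$ and $K\ell^4+K$ | $\boldsymbol\rho$ |

The number of spare nodes is chosen so that $K$ divides $M$. The node of type $(0,1)$ is $U_1$. Test node $i$ has coordinates $O^*(\kappa)$, and its gains satisfy

$$
G_t\le-\eta+O^*(\kappa)\ \ (t\le L),\qquad G_{L+1}=\kappa(2i-1),\qquad G_t\le0\ \ (t\ge L+2).
\tag{15}
$$

**Proper slots.** Call a slot $t\le L$ *proper* if the $N_{t-1}$ nodes that have just reported two tasks are scheduled, and the free servers go to fresh nodes as follows:

- to nodes of class $t$, if $t\le n$;
- to waiting nodes, if $n<t<L$;
- to all class and waiting nodes that are still fresh, with fillers on the remaining servers, if $t=L$.

Let $\mathcal P_t$ be the event that slots $0,\dots,t$ are proper, and let $\mathcal P=\mathcal P_L$. Let $u_{jk}$ be the number of nodes of type $(j,k)$ first scheduled in slot $j$, and let $u_j=\sum_ku_{jk}$. On $\mathcal P_j$ we have $u_j=f_j$. Define the integer

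$$
\begin{aligned}
Y(\mathbf u)={}&\Big[\sum_{j<n}s_ju_{j1}-s\Big]+\sum_{j<n}e_j\big[u_j-\bar f_j+u_{j1}+2u_{j2}-2\Delta\big]\\
&+D\Big[\sum_{j\le n}m_j(u_j-\bar f_j)+u_{n2}-R\Big].
\end{aligned}
\tag{16}
$$

It equals $\sum_{j,k} w_{jk}u_{jk}$ plus a constant.

**Lemma 6.** *There are numbers $b,b_{jk}=O^*(1)$, computable in polynomial time, such that the function*

$$F(\mathbf u)=\sigma^2Y(\mathbf u)^2+\sum_{j,k}b_{jk}u_{jk}+b$$

*satisfies, under every policy,*

$$
\mathrm E\big[(N_L^2-F(\mathbf u))\,1(\mathcal P)\big]=O^*(\kappa+\Pr[\mathcal P^c]).
\tag{17}
$$

*This remains true, with the same $F$, if the coordinates of the class nodes are moved by $O^*(\kappa)$.*

*Proof:* See Appendix C. ∎

To complete the instance, move the $x$ coordinate of each type $(j,k)$ so that

$$G_j-G_L=\kappa b_{jk}.\tag{18}$$

By (12), the move is $O^*(\kappa)$. It changes every gain by $O^*(\kappa)$.

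### D. Analysis of the Instance

Call slot $t$ *typical* if $|f_t-\bar f_t|\le\Delta$. Let $\mathcal A$ be the event that some slot $t\le L$ is atypical although all earlier slots are proper.

**Lemma 7.** *Under every policy, $\Pr[\mathcal A]\le e^{-\Omega(\ell^4)}$.*

*Proof:* Given $\mathcal H(t)$, the variable $N_t$ is a sum of $K$ independent Bernoulli variables. In a proper slot, its mean is $aK+(\rho_2-a)f_t+o(1)$. By Hoeffding's inequality, it deviates from its mean by more than $(1-\rho_2)\Delta/2$ with probability at most $2e^{-(1-\rho_2)^2\ell^4/2}$. As long as the slots are proper and no such deviation occurs,

$$|f_{t+1}-\varphi_{t+1}|\le\rho_2|f_t-\varphi_t|+(1-\rho_2)\Delta/2+o(1).$$

Since $f_0=\varphi_0$, this gives $|f_t-\varphi_t|\le\Delta/2+o(1)$. A union bound over the slots completes the proof. ∎

Let $g_i=G_L(\boldsymbol\omega_i)$ for class and waiting nodes, and $g_i=0$ for all others. Put

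$$V^\circ=V_0+\sum_ig_i+\kappa(K^2-b).$$

We say that a policy *opens with* the bit $1(U_1\in\mathcal U(0))$.

**Proposition 8.** *a) If $\xi$ is winning, some policy that opens with $\xi$ has $V^\pi\ge V^\circ-\kappa^{3/2}$.*

*b) If $\xi$ is not winning, every policy that opens with $\xi$ has $V^\pi\le V^\circ-3\kappa^{3/2}$.*

*Proof:* Let $\Xi=\sum_i(G_{\tau_i}(\boldsymbol\omega_i)-g_i)-\Pi$. By Lemma 2, $V^\pi=V_0+\sum_ig_i+\mathrm E[\Xi]$ and $\Xi=O^*(1)$.

*An upper bound for all policies.* By Lemma 5 and (15), each term $G_{\tau_i}-g_i$ is at most $O^*(\kappa)$. At the first improper slot, one of three things happens. There is a fault, or a fresh node is served outside the slots allowed for it, or the slot is $L$ and a class or waiting node remains fresh. Each case contributes at most $-\eta+O^*(\kappa)$ to $\Xi$. Since $M$ is polynomial in $\ell$, it follows that $\Xi\le-\eta/2$ on $\mathcal P^c$.

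On $\mathcal P$, the class nodes contribute $\kappa\sum b_{jk}u_{jk}$ by (18). Waiting, filler and spare nodes contribute at most zero. If slot $L+1$ has no fault, at most $K-N_L$ test nodes are served in it, so the test nodes contribute at most

$$\kappa\sum_{i=N_L+1}^K(2i-1)=\kappa(K^2-N_L^2).$$

If that slot has a fault, its penalty exceeds $\kappa K^2$ and hence all test gains. In either case, on $\mathcal P$,

$$
\Xi\le\kappa\big[K^2-b-\sigma^2Y^2+F(\mathbf u)-N_L^2\big].
\tag{19}
$$

Take expectations and use (17). Since $Y$ is an integer and $\eta/2-O^*(\kappa)\ge\kappa\sigma^2$, we obtain

$$
V^\pi\le V^\circ-\kappa\sigma^2\Pr[\mathcal P^c\text{ or }Y\ne0]+O^*(\kappa^2).
\tag{20}
$$

*Part a).* Fix a winning strategy for (8) with $z_0=\xi$. While the slots are typical, keep them proper in the following way.

- If $z_j$ is existential, take $u_{j1}=z_j$ as the strategy prescribes, and $u_{j2}=0$.
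- If $z_j$ is universal, take $u_{j1}=z_j=f_j\bmod2$ and $u_{j2}=\Delta-(f_j-\bar f_j+z_j)/2$. The latter is an integer in $[0,2\Delta]$.
- In slot $n$, take $u_{n2}=R-\sum_{j\le n}m_j(f_j-\bar f_j)$, which lies in $[0,2R]$.

Give the other free servers to nodes of type $(j,0)$ in slots $j\le n$, and to waiting nodes in slots $n<t<L$. This is feasible because $2R+1\le f_t\le\bar f_t+\Delta$. The number of class and waiting nodes left for slot $L$ is at most

$$(n+1)(2\Delta+2R+1)+2L\Delta=O(\ell^{11}).$$

A typical slot $L$ has $\Omega(\ell^{12})$ free servers, so it can be made proper too.

Continue without faults. Use test nodes $N_L+1,\dots,K$ in slot $L+1$, and then spare nodes until slot $\ell^4$. After that slot, or from an atypical slot $t\le L$ onward, act arbitrarily.

On $\mathcal A^c$, the event $\mathcal P$ occurs, $Y=0$, and (19) is an equality up to $O(K\beta^{\ell^4})$. Lemmas 6 and 7 now give $V^\pi\ge V^\circ-O^*(\kappa^2)$, which proves a).

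*Part b).* Fix a winning strategy for the universal player when $z_0=\xi$. For each universal $j$, let $\hat z_j$ be its reply to the bits $u_{01},\dots,u_{j-1,1}$. Let $\mathcal E_j$ be the event that $f_j\equiv\hat z_j\pmod2$ or that some slot before $j$ is improper or atypical.

The bit $\hat z_j$ is determined by $\mathcal H(j-1)$. If slot $j-1$ is proper and typical, $N_{j-1}$ includes an independent Bernoulli variable with mean $\rho_2+o(1)$. Each parity of $f_j$ then has conditional probability at least $c_0=\frac12\min\{\rho_2,1-\rho_2\}$. Thus $\Pr[\mathcal E_j\mid\mathcal H(j-1)]\ge c_0$, and all the events $\mathcal E_j$ occur together with probability at least $c_0^n$.

Suppose that they all occur, together with $\mathcal A^c$ and $\mathcal P$. We claim that $Y\ne0$. The brackets in (16) with nonzero multipliers multiply distinct powers of $B$, and all but the last have absolute value less than $B$. So $Y=0$ would force each of them to vanish. Because $\bar f_j$ is even, this would give $u_{j1}\equiv f_j\equiv\hat z_j\pmod 2$ for every universal $j$. It would also give $\sum_js_ju_{j1}=s$. Since $u_{01}=\xi$, this contradicts the choice of the universal strategy.

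The probability in (20) is therefore at least $c_0^n-e^{-\Omega(\ell^4)}$. Hence $V^\pi\le V^\circ-2^{-O(\ell^2)}\kappa$, which proves b). ∎

**Theorem 9.** *Fix any rational $(\mathbf P,\mathbf A,\beta)$ of the form (1), with $0<\beta<1$, that satisfies (3). With $K$ and the initial beliefs as input, the value problem and the action problem are PSPACE-hard for the infinite horizon. They are PSPACE-complete for a finite horizon given in unary. Both statements remain true when $M/K$ is an integer and all initial beliefs lie in any fixed neighborhood of $\boldsymbol\rho$.*

*Proof:* The instance has $M=O(\ell^{16})$ nodes, $K$ divides $M$, and all coordinates are $O(\zeta^{2\ell})$. The beliefs and $V^\circ$ lie in the fixed field $\mathbb Q(\delta_1)$, which has degree at most two. They come from explicit formulas and from recursions of length $O(L)$ that add polynomially many bits per step. They can thus be computed exactly in polynomial time.

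Round the beliefs to rational distributions with error at most $2^{-\ell^4}$. This changes the throughput of any policy by $O(MK2^{-\ell^4})$. Truncating the horizon at $T=\ell^4$ changes it by $O(K\beta^{\ell^4})$. Both errors are $o(\kappa^{3/2})$, so the separation in Proposition 8 survives for both horizons.

For the value problem, use Lemma 4-i) and a rational threshold within $2^{-\ell^4}$ of $V^\circ-2\kappa^{3/2}$. For the action problem, use Lemma 4-ii). Every optimal policy then opens with the truth value of $\Psi$.

Membership in PSPACE for a finite horizon is standard [7]. Evaluate the Bellman recursion depth first, enumerating decisions and reports. The depth is $T$, and all values have a common denominator of polynomial length. ∎

**Corollary 10.** *For any fixed model as in Theorem 9, no polynomial-time algorithm finds an optimal first decision for all $K$ and all initial beliefs, unless $\mathrm P=\mathrm{PSPACE}$.*

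## V. Conclusions

The explicit solution of [1] for capacity one does not extend to capacity two. For every fixed law and discount factor satisfying (3), no index policy is optimal in general, and exact optimal scheduling is PSPACE-hard. Setting the probability of a third task to zero embeds these instances in the model of [1] for every larger capacity.

The throughput gap in the reduction is exponentially small in the size of the formula. The theorem therefore does not exclude good approximations, and it is consistent with the good numerical performance of the myopic policy reported in [1] for small capacities. The reduction also lets $K$ and $M/K$ grow. We have not settled the complexity for a fixed number of servers, for the average-reward criterion, or for laws outside (3).

## Appendix A: Proof of Lemma 1

The matrix $\mathbf P$ acts on the two successive increments of a column vector through

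$$\tilde{\mathbf P}=\begin{bmatrix}1-\lambda_0-\mu_1&\lambda_1\\ \mu_1&1-\lambda_1-\mu_2\end{bmatrix},$$

whose eigenvalues are $\delta_1$ and $\delta_2$. By (3b), its trace and determinant are positive, so all its entries are positive. Hence $\mathbf P$ preserves nondecreasing vectors.

By the Perron–Frobenius theorem, $\tilde{\mathbf P}$ has positive right and left eigenvectors for $\delta_1$. Consequently, the eigenvector $\boldsymbol\psi$ of $\mathbf P$ for $\delta_1$ can be taken strictly increasing. Moreover, every nondecreasing, nonconstant vector has a positive coefficient on $\boldsymbol\psi$ in the eigenbasis of $\mathbf P$. Since $\boldsymbol\rho\boldsymbol\psi=0$, we have $\psi_0<0$.

**Part a).** The vector $\mathbf h$ is strictly increasing, so $\mathbf h-c'\boldsymbol\psi$ is increasing for some $c'>0$. Then $\mathbf P^{k+1}(\mathbf h-c'\boldsymbol\psi)$ is nondecreasing with zero $\boldsymbol\rho$-mean, and its entry $0$ is nonpositive. By (3a), $\mathbf A_0$ and $\mathbf A_1$ are stochastically dominated by row $0$ of $\mathbf P$. Therefore

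$$\mathbf A_q\mathbf P^k\mathbf h\le(\mathbf P^{k+1}\mathbf h)_0\le c'\psi_0\delta_1^{k+1}.$$

**Part b).** Let $p(k)=\mathbf A_2\mathbf P^k\mathbf h$. By (3a), (3b) and detailed balance, $\lambda_1H\le\lambda_0\rho_0=\mu_1\rho_1<\mu_1$. Thus

$$p(1)-p(0)=(1-a)(\lambda_1\beta H-\mu_1)-a\mu_2\beta H<0.$$

Since $\boldsymbol\rho\mathbf h=0$, the sequence $p(k)$ is a linear combination of $\delta_1^k$ and $\delta_2^k$. Its increments change sign at most once. So $p$ first decreases, and it can afterwards only increase to its limit $0$. Hence $p(k)\le p(0)=H$.

**Part c).** Write $\mathbf h=\mathbf h_1+\mathbf h_2$ with $\mathbf P\mathbf h_m=\delta_m\mathbf h_m$. As shown above, $\mathbf h_1$ is a positive multiple of $\boldsymbol\psi$. If $\mathbf h_2=0$, entries $0$ and $2$ of $\mathbf P\mathbf h=\delta_1\mathbf h$ would give

$$\lambda_0=(1-\delta_1)\theta,\qquad\mu_2\beta=(1-\delta_1)(1+\beta-a\beta),$$

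contrary to (3c). So $\mathbf 1,\mathbf h_1,\mathbf h_2$ is a basis, and $x=\boldsymbol\omega\mathbf h_1$, $y=\boldsymbol\omega\mathbf h_2$ are affine coordinates. Expanding $[0,0,1]^{\mathsf T}=\rho_2\mathbf 1+c_x\mathbf h_1+c_y\mathbf h_2$ gives (5). This vector is nondecreasing and nonconstant, so $c_x>0$. ∎

## Appendix B: Proof of Lemma 5

The number $\gamma_t$ is the slope of the chord of the strictly convex function $u\mapsto u^{\ln\alpha_2/\ln\alpha_1}$ between $\alpha_1^L$ and $\alpha_1^t$. It is therefore positive and strictly decreasing in $t$. Together with $\gamma_i=(1+o(1))\zeta^i$ for $i\le n+2$, this gives

$$|1-\gamma_t/\gamma_i|\ge(1-\zeta)/2\qquad(i\le n+1,\ t\ne i).\tag{21}$$

**Slots $t<L$.** Write $\boldsymbol\omega=\boldsymbol\omega^F+\sum_i\chi_i\mathbf d_i$ with all $\chi_i\in[0,1]$, and let $\bar\chi_i$ be the coefficients of $\bar{\boldsymbol\omega}_t$. By (6) and (10),

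$$
G_t(\boldsymbol\omega)-G_L(\boldsymbol\omega)=\epsilon(\alpha_1^t-\alpha_1^L)\sum_{i=-1}^{n+1}(\chi_i-\bar\chi_i)\Big(1-\frac{\gamma_t}{\gamma_i}\Big)-r_{t+1}\big(v_t(\boldsymbol\omega)-v_t(\bar{\boldsymbol\omega}_t)\big).
\tag{22}
$$

By (11), the last term is $O(\zeta^{4\ell}\alpha_1^t)=o(\epsilon\alpha_1^t)$. Every summand is nonpositive. Indeed, for $i<t$ we have $\bar\chi_i=1$ and $\gamma_t<\gamma_i$. For $i>t$ we have $\bar\chi_i=0$ and $\gamma_t>\gamma_i$. The summand with $i=t$ vanishes.

By (21), one summand is at most $-(1-\zeta)/8$ in each of the following cases:

- $\boldsymbol\omega=\boldsymbol\omega[j,\chi]$ with $\chi\in[1/4,3/4]$ and $t\ne j$, where we take $i=j$;
- $\boldsymbol\omega=\boldsymbol\omega^W$ and $t\le n$, where we take $i=n+1$;
- $\boldsymbol\omega=\boldsymbol\omega^F$, where we take $i=-1$.

In these cases $G_t-G_L\le-\Omega(\epsilon\alpha_1^t)$. The equalities in b) and c) hold by (10).

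At $\boldsymbol\omega[j,\chi]$, (22) shows that $G_j-G_L$ is $o(\epsilon\alpha_1^j)$, and it is affine in $\chi$. By (12), a move of $o(\epsilon)$ in $x$, affine in $\chi$, makes it exactly zero. This defines $\boldsymbol\omega^{(j)}(\chi)$. The move changes each $G_t-G_L$ with $t<L$ by $o(\epsilon\alpha_1^t)$, so the margins persist.

**Slots $t>L$.** For finite $t>L$, we have $G_t(\boldsymbol\omega^F)=\epsilon\alpha_1^t(\zeta^t-\zeta^{L+1})\le0$, which completes c). For the beliefs in a) and b), write $\boldsymbol\omega-\boldsymbol\omega^F=\langle x',y'\rangle$. Then $x'\ge\epsilon$, $y'<0$ and $y'\zeta^L=o(\epsilon)$. Hence

$$G_L(\boldsymbol\omega)=\alpha_1^L(x'-o(\epsilon)),\qquad G_t(\boldsymbol\omega)\le x'\alpha_1^{L+1}\quad(L<t\le\infty).$$

The difference is $\Omega(\epsilon\alpha_1^L)$.

**The belief $\boldsymbol\rho$.** For $t<L$,

$$G_t(\boldsymbol\rho)=G_t(\boldsymbol\omega^F)-\epsilon\alpha_1^t(\zeta^t-\zeta^{L+1})+o(\epsilon\alpha_1^t)\le-\Omega(\epsilon\alpha_1^t).$$

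Also $G_L(\boldsymbol\rho)=-r_L=-\epsilon(1-\zeta)\alpha_2^L$, and $G_t(\boldsymbol\rho)=0$ for $t>L$.

All claims follow with $\eta$ equal to a small constant times $\epsilon\alpha_2^L$. ∎

## Appendix C: Proof of Lemma 6

For $n\le t\le L+1$, let $\mathbf X_t=(\mathbf u,N_n,\dots,N_{t-1})$, so that $\mathbf X_n=\mathbf u$. Fix $t\le L$ and suppose that $\mathcal P_t$ occurs. The number of rescheduled nodes in slot $t$, and the number of fresh nodes of each kind scheduled in it, are then fixed affine functions of $\mathbf X_t$. In particular, slot $n$ has $K-u_n$ rescheduled nodes. Slot $L$ takes a constant minus $u_{jk}$ fresh nodes of type $(j,k)$, and a constant plus $\sum_{k=n}^{L-2}N_k$ fresh waiting nodes.

Given $\mathcal H(t)$, the scheduled nodes report two tasks independently. The probability is $a$ for a rescheduled node and $v_t(\boldsymbol\omega_i)$ for a fresh one. So the conditional mean $E_t$ and the conditional variance $\Sigma_t$ of $N_t$ are fixed affine functions of $\mathbf X_t$. Their constant terms are polynomial in $\ell$, and their other coefficients are bounded by a constant. Writing $\boldsymbol\omega_{jk}$ for the belief of type $(j,k)$, we have

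$$
\begin{aligned}
E_n&=aK+\sum_k\big(v_n(\boldsymbol\omega_{nk})-a\big)u_{nk},\\
E_t&=Kv_t(\boldsymbol\omega^W)+\big(a-v_t(\boldsymbol\omega^W)\big)N_{t-1}\qquad(n<t<L),\\
E_L&=\text{const}+\big(a-v_L(\boldsymbol\omega^F)\big)N_{L-1}+\big(v_L(\boldsymbol\omega^W)-v_L(\boldsymbol\omega^F)\big)\sum_{t=n}^{L-2}N_t\\
&\qquad-\sum_{j,k}\big(v_L(\boldsymbol\omega_{jk})-v_L(\boldsymbol\omega^F)\big)u_{jk}.
\end{aligned}
\tag{23}
$$

We now define functions $F_t(\mathbf X_t)$ backward in time. Each is the square of an affine function plus an affine function. Start from $F_{L+1}=N_L^2$. If

$$F_{t+1}=(\Lambda+pN_t)^2+\Lambda'+p'N_t,$$

with $\Lambda,\Lambda'$ affine in $\mathbf X_t$, set

$$F_t=(\Lambda+pE_t)^2+\big(p^2\Sigma_t+\Lambda'+p'E_t\big).$$

Then $\mathrm E[F_{t+1}\mid\mathcal H(t)]=F_t$ on $\mathcal P_t$. There are at most $L+1$ steps, so all coefficients and values are $O^*(1)$, and the coefficients are computable in polynomial time.

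The function that is squared in $F_n$ is obtained from $E_L$ by substituting $E_{L-1},\dots,E_n$ in turn. Just before the last substitution, (23) shows that the coefficient of $N_n$ is the number $J$ in (13). After it, the coefficient of $u_{jk}$ is $-w_j(\boldsymbol\omega_{jk})=-\sigma w_{jk}$, by (14). This function is therefore a constant minus $\sigma Y(\mathbf u)$. Consequently $F_n-\sigma^2Y^2$ is affine in $\mathbf u$. We take $F=F_n$, which defines $b$ and the $b_{jk}$.

If the class beliefs are moved by $O^*(\kappa)$, the conditional means and variances change by $O^*(\kappa)$. With the same functions $F_t$, we then have $\mathrm E[F_{t+1}\mid\mathcal H(t)]=F_t+O^*(\kappa)$ on $\mathcal P_t$. The event $\mathcal P_t$ is determined by $\mathcal H(t)$, contains $\mathcal P$, and satisfies $\Pr[\mathcal P_t\setminus\mathcal P]\le\Pr[\mathcal P^c]$. Hence

$$\mathrm E[(F_{t+1}-F_t)1(\mathcal P)]=\mathrm E[(F_{t+1}-F_t)1(\mathcal P_t)]+O^*(\Pr[\mathcal P^c])=O^*(\kappa+\Pr[\mathcal P^c]).$$

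Summing over $t=n,\dots,L$ proves (17). ∎
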